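# Adapting over a class of tests for a Gaussian mean costs at most the square root of its dual VC dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An investigator testing a multivariate point null can choose among many statistics and many ways of combining them, and the best choice depends on the unknown alternative. We ask by what factor the sample must grow for one test to match an oracle that knows the alternative and picks the best member of a given class of tests. Uniform convergence bounds this factor by a multiple of the VC dimension $D$ of the class. We show that, for a Gaussian mean with known nonsingular covariance, it is at most an absolute constant times $\min\{D,\sqrt{D^*}\}$, where $D^*$ is the dual VC dimension. The bound holds in every dimension, at every level $\alpha\le1/4$, and at every alternative where the oracle has power at least $1/2$. It is achieved by a test based on a single norm. For each fixed $\alpha\le0.05$, its worst-case order is optimal for every pair $(D,D^*)$.

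In particular, matching the best weighted sum of $M$ arbitrary statistics costs a factor of order at most $\sqrt M$. For decision trees and fixed-depth neural networks built on these statistics, the size of the classifier enters only through a logarithm. For monotone convex combinations of $M$ norms, we determine the worst-case cost at fixed error rates up to a factor $\sqrt{\log M}$. The test is defined through a convex optimization problem, and no efficient algorithm is claimed.

## 1 Introduction

Screening many covariates for an association with an outcome often reduces to testing whether an approximately Gaussian vector has mean zero. Different statistics are sensitive to different departures from this null, so it is common to compute several and combine them. A richer collection of combination rules is more likely to contain a powerful one, but some data must be spent on not knowing which rule that is. This article measures that expense.

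[Birnbaum] showed that no rule for combining tests is best in general. For a finite collection, a Bonferroni adjustment gives an adaptive test whose cost is typically logarithmic in the size of the collection [Baraud et al.]. Tests that adapt over $\ell_p$ norms were developed by [Xu et al.] and [Kock and Preinerstorfer]. [Elder et al.] gave a general procedure that selects among finitely many norms using estimated local power. The discussion in a draft of their paper suggests two much larger collections: weighted averages of norms, and metrics chosen by a classifier. It leaves open what adapting over such collections would cost.

The general tool for infinite collections is uniform convergence. If a class has Vapnik–Chervonenkis (VC) dimension $D$, then order $D$ replications of the experiment suffice to estimate the power of all its members and select a good one. This is the baseline in work on testing with classifiers [Livni and Mansour; Bun et al.]. Better rates are known for particular models [Gerber et al.]. For a Gaussian mean, the difficulty of detecting a given set of alternatives has recently been characterized by an optimization over priors [Abdalla et al.; Zheng and Wang]. That work does not relate the difficulty to the complexity of a class of tests.

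One classical example beats uniform convergence. The linear tests in $\mathbb R^M$ have VC dimension about $M$, yet the chi-squared test matches all of them with order $\sqrt M$ times the sample size. This gain appears to depend on linearity.

In this article we show that it does not. The same square-root bound holds for every class of tests, however nonlinear, once $M$ is replaced by the dual VC dimension. Together with the classical bound, this gives the exact worst-case order. Section 2 introduces the setting and three examples. Section 3 constructs the test, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendix.

## 2 Working Examples

We observe $X\sim P_\theta=N(\theta,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ known and positive definite, and test $H_0:\theta=0$. One may think of $X$ as the limit of $\sqrt n\hat\psi$ for an estimator $\hat\psi$. Multiplying the sample size by $L$ then replaces $\theta$ by $\sqrt L\,\theta$. Throughout, $C$ denotes an absolute constant whose value may change between appearances.

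A class of tests is a collection $\mathcal R$ of Borel rejection regions.

- Its **VC dimension** is the largest $m$ for which there are $m$ points from which $\mathcal R$ picks out all $2^m$ subsets.
- Its **dual VC dimension** [Assouad] is the largest $m$ for which there are $R_1,\dots,R_m\in\mathcal R$ whose decisions $(1\{x\in R_i\})_{i\le m}$ take all $2^m$ values as $x$ varies.

We write $D\ge1$ and $D^*\ge1$ for integer upper bounds on these dimensions. In the examples, $f=(f_1,\dots,f_M)$ is a fixed vector of real Borel statistics of $X$. Nothing is assumed about their distributions or their dependence.

### 2.1 Weighted Sums

Let $\mathcal R$ consist of the regions $\{\sum_jw_jf_j>c\}$, with arbitrary real weights and cutoff. No $M+1$ half-spaces in $\mathbb R^M$ produce all $2^{M+1}$ patterns, so $D^*\le M$. The VC dimension can be $M+1$.

### 2.2 Threshold Rules

Let $\mathcal R$ consist of all Boolean functions of at most $k$ indicators $1\{f_j>c\}$, with freely chosen indices and cutoffs. This includes decision trees and forests with $k$ splits in total. Any $m$ such rules cut $\mathbb R^M$ into at most $(1+mk/M)^M$ boxes on which all their decisions are constant. Comparing this number with $2^m$ gives $D^*\le CM\log(2k)$.

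### 2.3 Neural Networks

Let $\mathcal R$ consist of the regions where a ReLU network with input $f$, depth $H$ and width at most $W$ has positive output. We count activation patterns as in [Bartlett et al.], varying the input instead of the weights.

Take $m\ge M$ networks. Once the activation patterns of their earlier layers are fixed, the next layer applies at most $mW$ affine functions to $f$. By Sauer's lemma these have at most $(emW/M)^M$ patterns. The networks therefore have at most $(emW/M)^{MH}$ joint decisions, and $D^*\le CMH\log(2HW)$.

## 3 Proposed Testing Procedure

The procedure uses $\mathcal R$ only to determine which alternatives must be detected. It then builds one norm for those alternatives.

### 3.1 Constructing the norm

Replacing $X$ by $\Sigma^{-1/2}X$ changes neither dimension of $\mathcal R$, so take $\Sigma=I$. Let $Z\sim N(0,I)$, let $|\cdot|$ be the Euclidean norm, and write
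$$\ell_\mu(x)=\exp\{\langle\mu,x\rangle-|\mu|^2/2\}$$
for the likelihood ratio of $P_\mu$ to $P_0$.

Let $A$ be the set of alternatives that some member of $\mathcal R$ detects, in either of the senses of Theorem 1 below. If $A$ is empty, any norm will do. Otherwise fix $s>0$, and let $\bar\ell$ be the element of smallest $L^2(P_0)$ norm in the closed convex hull of $\{\ell_{\sqrt s\theta}:\theta\in A\}$. Define
$$S(x)=\frac{E\big[\bar\ell(x/2+\sqrt3Z/2)^2\big]}{E\big[\bar\ell(Z)^2\big]},\qquad T(x)=\frac{S(x)+S(-x)+|x|^2/d}{3}.\tag{1}$$

### 3.2 Calibrating the test

We reject when $T(X)$ exceeds the $1-\alpha$ quantile of $T(Z)$. Lemma 9 shows that this test has size exactly $\alpha$ and that its acceptance region is the unit ball of a norm. We call such a test a **norm test**. It is unbiased by the inequality of [Anderson]. In the terminology of [Elder et al.], $1/T$ is a continuous, unimodal and centrally symmetric performance metric.

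## 4 Theoretical Results

### 4.1 Power relative to the oracle

Part (a) of the main theorem compares the norm test with the oracle at a common level. Part (b) covers alternatives at which the oracle has only a small advantage over chance.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $d$, every positive definite $\Sigma$, and every class $\mathcal R$ with VC dimension at most $D$ and dual VC dimension at most $D^*$.*

*(a) For each $\alpha\in(0,1/4]$ there is a norm test of size $\alpha$ with the following property. If some $R\in\mathcal R$ has $P_0(R)\le\alpha$ and $P_\theta(R)\ge1/2$, then the norm test has power at least $1-\alpha$ at $\sqrt L\,\theta$ for every*
$$L\ge C\min\{D,\sqrt{D^*}\}.$$

*(b) Let $\alpha,\beta\in(0,1/2]$, $\delta\in(0,1]$ and $t=\log\{1/(\alpha\beta)\}$. There is a norm test of size $\alpha$ with the following property. If some $R\in\mathcal R$ has $P_\theta(R)-P_0(R)\ge\delta$, then the norm test has power at least $1-\beta$ at $\sqrt L\,\theta$ for every*
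$$L\ge C\delta^{-2}\big[\min\{D,\sqrt{D^*t}\}+t\big].\tag{2}$$

The region $R$ may depend on $\theta$, while the norm test does not. The bounds involving $D$ have the order given by uniform convergence. The main contribution is the pair of bounds involving $D^*$.

[Elder et al.] measure a test by the factor by which $\theta$ must be multiplied to reach a target power, such as $0.8$. For that target and $\alpha\le0.2$, part (a) says that in every direction this factor is within $C(D^*)^{1/4}$ of its best value over the level-$\alpha$ members of $\mathcal R$. The bounds of Section 2 give the following.

**Corollary 2.** *For arbitrary statistics $f_1,\dots,f_M$, the conclusion of Theorem 1(a) holds with these sample size factors.*

| Class | Sufficient $L$ |
|---|---|
| Weighted sums | $C\sqrt M$ |
| Rules with $k$ thresholds | $C\sqrt{M\log(2k)}$ |
| Networks of depth $H$ and width $W$ | $C\sqrt{MH\log(2HW)}$ |

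### 4.2 Optimality of the rate

**Theorem 3.** *Let $D,D^*\ge1$ be integers, let $\alpha\in(0,0.05]$, and put $t=\log(1/\alpha)$. For each statement below there is a class of half-spaces in $\mathbb R^{D^*}$, with $\Sigma=I$ and dimensions at most $D$ and $D^*$, for which it holds.*

*(a) If a level-$\alpha$ test has power at least $1/2$ at $\sqrt L\,\theta$ for every $\theta$ covered by Theorem 1(a), then $L\ge\min\{D,\sqrt{D^*}\}/(4t)$.*

*(b) Let $\delta\le1/4$. If a level-$\alpha$ test has power at least $1/2$ at $\sqrt L\,\theta$ for every $\theta$ covered by Theorem 1(b), then*
$$L\ge\frac{\min\{D,\sqrt{D^*t}\}+t}{36\,\delta^2}.$$

Thus Theorem 1(a) has the optimal worst-case order at each fixed level $\alpha\le0.05$, as does the rate $\sqrt M$ for weighted sums. For $\alpha\le0.05$, $\alpha\le\beta\le1/2$ and $\delta\le1/4$, the bound (2) is optimal in all of its parameters simultaneously, up to an absolute constant.

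### 4.3 Convex combinations of norms

Now let $f_1,\dots,f_M$ be even convex functions, such as norms or seminorms. A **monotone convex rule** accepts when $f(X)\in Q$, where $Q\subset\mathbb R^M$ is closed and convex and contains every point lying coordinatewise below one of its points. Examples include weighted maxima, weighted averages, and sums of the largest few standardized statistics. The class of all such rules can have infinite VC dimension when $M=2$. The square-root rate nevertheless survives, up to a logarithm.

**Theorem 4.** *(a) For monotone convex rules based on any $M$ even convex statistics, the conclusion of Theorem 1(b) holds for*
$$L\ge C\delta^{-2}\big[\sqrt{Mt\log(2M/\delta)}+t\big].$$

*(b) For all sufficiently large $M$, there are statistics $f_j(x)=|\langle a_j,x\rangle|$, with $\Sigma=I$, that have the following property. Suppose a level-$0.05$ test has power at least $1/2$ at $\sqrt L\,\theta$ whenever some level-$0.05$ monotone convex rule has power at least $0.8$ at $\theta$. Then $L\ge\sqrt M/C$.*

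### 4.4 Local alternatives with an estimated covariance

Suppose that $d$ is fixed, that $\sqrt n\hat\psi$ converges in law to $N(\mu,\Sigma)$, and that $\hat\Sigma$ converges in probability to the positive definite matrix $\Sigma$. This is the usual behavior of a regular asymptotically linear estimator under local alternatives.

**Corollary 5.** *Fix $\mathcal R,\alpha,\beta,\delta$ as in Theorem 1(b). There is a randomized test based on $(\sqrt n\hat\psi,\hat\Sigma)$ with the following properties for every $\Sigma$. Its limiting rejection rate is at most $\alpha$ when $\mu=0$. Its limiting power is at least $1-\beta$ when $\mu=\sqrt L\,\theta$, provided that $L$ satisfies (2) with a larger absolute constant and that some $R\in\mathcal R$ has $P_\theta(R)-P_0(R)\ge\delta$ under $\Sigma$.*

## 5 Discussion

For a Gaussian mean, matching the best test in a class can be much cheaper than estimating the power of all its members. In our examples the cost is governed mainly by the number of statistics supplied to the classifier, and only weakly by its width or number of splits.

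The Gaussian structure cannot simply be dropped. Consider one draw from a distribution on $N$ points, with the uniform distribution as the null. The class of all rejection regions has $D^*=\lfloor\log_2N\rfloor$, and it has a constant advantage at every alternative at constant total variation distance. A single test needs order $\sqrt N$ draws to detect all of these alternatives [Paninski].

Our test uses the whole vector $X$, and not only the statistics $f(X)$. We have no efficient way to compute it, and we have not optimized the constants. Corollary 5 is a fixed-dimension result.

The lower bounds are worst-case statements, so particular classes may be cheaper. For example, we do not know the exact rate for weighted averages when the weights are nonnegative and the statistics are norms. We also do not know whether the logarithm in Theorem 4(a) is needed.

## 6 Appendix

Except in Section 6.7 we take $\Sigma=I$. A *prior* is a finitely supported probability measure $\pi$ on $\mathbb R^d$. For independent $\theta,\theta'\sim\pi$, define its energy by
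$$\mathcal E_\pi(s)=E\,e^{s\langle\theta,\theta'\rangle}=E_0\big[(E_\pi\ell_{\sqrt s\theta})^2\big].$$
The second equality is the usual second moment identity [Ingster and Suslina]. We have $E\langle\theta,\theta'\rangle^k=|E\theta^{\otimes k}|^2\ge0$ for every $k$. Hence $\log\mathcal E_\pi$ is nondecreasing on $[0,\infty)$. It is also convex and vanishes at zero. These facts give
$$E\langle\theta,\theta'\rangle^{2k}\le(2k)!\,s^{-2k}\mathcal E_\pi(s),\qquad \mathcal E_\pi(us)\ge\mathcal E_\pi(s)^u\quad(u\ge1).\tag{3}$$

The plan is to show that every prior on detectable alternatives has large energy, and then to convert large energy into power.

Let $U_\rho g(x)=Eg(\rho x+\sqrt{1-\rho^2}Z)$. This operator multiplies the Hermite component of degree $k$ by $\rho^k$. Write $\|g\|_p=(E|g(Z)|^p)^{1/p}$. We use four published results.

1. **Hypercontractivity** [Nelson]. For $0<\rho\le1$, $\|U_{\sqrt\rho}\,g\|_2\le\|g\|_{1+\rho}$.
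2. **Reverse hypercontractivity** [Borell]. If $g\ge0$, $q<p<1$ and $\rho^2\le(1-p)/(1-q)$, then $\|U_\rho g\|_q\ge\|g\|_p$.
3. **The packing bound** [Haussler]. Under any probability measure, a class of VC dimension at most $V$ has an $\varepsilon$-net in $L^1$ with at most $e(V+1)(2e/\varepsilon)^V$ members. For $\varepsilon=4^{-r}$ and $r,V\ge1$, this is at most $e^{5Vr}$.
4. **Anderson's inequality** [Anderson]. For symmetric convex $K$, $P_{\lambda\theta}(K)$ is nonincreasing in $\lambda\ge0$.

### 6.1 Two bounds for finite classes

Fix a prior $\pi$. For a collection $g=(g_\theta)$ of bounded Borel functions indexed by its support, put
$$G(g)=E_\pi\big[E_\theta g_\theta-E_0g_\theta\big],\qquad \|g\|^2=E_\pi E_0\,g_\theta^2.$$

**Lemma 6.** *Let $B\ge1$ and $\mathcal E=\mathcal E_\pi(s)$.*

*(i) Suppose all the $g_\theta$ are constant on the cells of one Borel partition with at most $e^B$ cells. If $s\ge23$, then*
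$$G(g)\le\|g\|\,(\mathcal E\,we^w)^{1/4},\qquad w=500B/s^2.$$

*(ii) Suppose the map $\theta\mapsto g_\theta$ takes at most $e^B$ values. If $s\ge2$, then*
$$G(g)\le\|g\|\,(we^w)^{1/2},\qquad w=(2B+\log\mathcal E)/s.$$

*Proof.* (i) In $L^2(P_0)$, let $\Pi$ project onto the span of the cell indicators, and let $J_k$ project onto the Hermite polynomials of degree $k$. Then
$$E_\theta g_\theta-E_0g_\theta=E_0\big[g_\theta\,\Pi(\ell_\theta-1)\big].$$
The Cauchy–Schwarz and Minkowski inequalities give
$$G(g)\le\|g\|\sum_{k\ge1}b_k,\qquad b_k^2=E_\pi\|\Pi J_k\ell_\theta\|_2^2=\operatorname{tr}(\Lambda_k\Pi_k),$$
where $\Lambda_k=E_\pi[J_k\ell_\theta\otimes J_k\ell_\theta]$ and $\Pi_k=J_k\Pi J_k$. Since $0\preceq\Pi_k\preceq I$, we have
$$b_k^4\le\operatorname{tr}(\Lambda_k^2)\operatorname{tr}(\Pi_k^2)\le\operatorname{tr}(\Lambda_k^2)\operatorname{tr}(\Pi_k).$$

The inner product of $J_k\ell_\theta$ and $J_k\ell_{\theta'}$ is $\langle\theta,\theta'\rangle^k/k!$. By (3),
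$$\operatorname{tr}(\Lambda_k^2)=\frac{E\langle\theta,\theta'\rangle^{2k}}{(k!)^2}\le\mathcal E\,(4/s^2)^k.$$

For the other trace we apply hypercontractivity to indicators, as in [Kahn et al.]. Discard the null cells, and let the others have indicators $1_y$ and null probabilities $p_y$. For $0<\rho\le1$,
$$\rho^k\operatorname{tr}(\Pi_k)=\sum_y\frac{\rho^k\|J_k1_y\|_2^2}{p_y}\le\sum_y\frac{\|U_{\sqrt\rho}1_y\|_2^2}{p_y}\le\sum_yp_y^{(1-\rho)/(1+\rho)}\le e^{2\rho B}.$$
The last step uses concavity and the bound on the number of cells. Taking $\rho=\min(1,k/B)$ gives $\operatorname{tr}(\Pi_k)\le e^{2k}\max(1,B/k)^k$.

Because $64e^2<500$, the two trace bounds yield
$$16^kb_k^4\le\mathcal E\max\{(w/B)^k,(w/k)^k\}\le\mathcal E\,we^w.$$
Here we used $w/B\le\min(1,w)$ and $(w/k)^k\le w^k/k!\le we^w$. Summing $b_k\le2^{-k}(\mathcal Ewe^w)^{1/4}$ proves (i).

(ii) Group the alternatives by the value of $g_\theta$. Let group $i$ have mass $p_i$, conditional prior $\pi_i$ and common function $g_i$. Its contribution to $G(g)$ is at most $p_i\|g_i\|_2\{\mathcal E_{\pi_i}(1)-1\}^{1/2}$. By (3) and positivity of the exponential,
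$$\mathcal E_{\pi_i}(1)\le\mathcal E_{\pi_i}(s)^{1/s}\le(\mathcal E/p_i^2)^{1/s}.$$
Cauchy–Schwarz and concavity now give
$$G(g)\le\|g\|\Big(\mathcal E^{1/s}\sum_ip_i^{1-2/s}-1\Big)^{1/2}\le\|g\|(e^w-1)^{1/2}.$$
Finally, $e^w-1\le we^w$. □

### 6.2 Extension from finite classes to VC classes

The dual dimension lets us compress an observation to an approximate list of the tests that reject it. This use of a net comes from one-way communication complexity [Kremer et al.]. One net is not enough here, because its error is small under the null but may be large under the alternative. We therefore chain over all resolutions.

**Lemma 7.** *Let $\pi$ be a prior and $a\in(0,1]$. Suppose each $\theta$ in its support has a region $R_\theta\in\mathcal R$ with $P_0(R_\theta)\le a$ and $P_\theta(R_\theta)-P_0(R_\theta)\ge\delta$. With $\mathcal E=\mathcal E_\pi(s)$,*
$$\delta\le C\Big(\frac{a\,\mathcal E\,D^*}{s^2}\Big)^{1/4}\qquad\text{if }s\ge71\sqrt{D^*},\tag{4}$$
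$$\delta\le Ca^{1/4}\,\mathcal E^{1/(2s)}\Big(\frac{D+\log\mathcal E}{s}\Big)^{1/2}\qquad\text{if }s\ge40D.\tag{5}$$

*Proof.* Put $u_\theta(x)=1\{x\in R_\theta\}$, so that $G(u)\ge\delta$. Choose the integer $r_0\ge1$ with $4^{-r_0}<a\le4^{1-r_0}$.

**The dual bound.** Each $x$ determines a pattern $\theta\mapsto u_\theta(x)$ on the support of $\pi$. These patterns form a finite class of VC dimension at most $D^*$. For $r\ge r_0$, choose a $4^{-r}$-net of this class in $L^1(\pi)$ with at most $e^{5D^*r}$ members. Let $u^r(x)$ be the member nearest to the pattern of $x$, with ties broken in a fixed order. Set $u^{r_0-1}=0$.

Then $\|u^r-u\|\le2^{-r}$ for all $r\ge r_0-1$, and $u^r=u$ for large $r$. The increment $g^r=u^r-u^{r-1}$ satisfies $\|g^r\|\le3\cdot2^{-r}$. It is constant on the cells of a partition with at most $e^{10D^*r}$ cells.

Apply Lemma 6(i) with $w=5000D^*r/s^2$, which is at most $r$. This gives
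$$\delta\le\sum_{r\ge r_0}G(g^r)\le C\Big(\frac{\mathcal ED^*}{s^2}\Big)^{1/4}\sum_{r\ge r_0}2^{-r}e^{r/4}r^{1/2}.$$
Since $e^{1/4}<\sqrt2$, the last sum is at most $C2^{-r_0/2}\le Ca^{1/4}$. This proves (4).

**The primal bound.** Take instead $4^{-r}$-nets of the regions $R_\theta$ in $L^1(P_0)$. Let $u^r_\theta$ be the indicator of the net member nearest to $R_\theta$, and again set $u^{r_0-1}=0$. For large $r$ we have $u^r_\theta=u_\theta$ almost everywhere.

The increments obey the same norm bound, and $\theta\mapsto g^r_\theta$ takes at most $e^{10Dr}$ values. In Lemma 6(ii) we then have
$$w\le20r(D+\log\mathcal E)/s,\qquad e^{w/2}\le e^{r/4}\mathcal E^{1/(2s)}.$$
The same summation proves (5). □

### 6.3 From energy to power

The next lemma is needed only for the dependence on $t$ in (2). It conditions the prior on a Gaussian observation, an idea used to decompose measures by [Eldan].

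**Lemma 8.** *Suppose $\mathcal E_\pi(s)\le e^\tau$ with $\tau\ge1$. Then there are a number $\sigma\ge s/(4\sqrt\tau)$, a vector $m$ with $|m|^2\le6\tau/s$, and a prior $\pi'$ with the same support as $\pi$, such that*
$$E_{\pi'\otimes\pi'}\,e^{\sigma\langle\theta-m,\theta'-m\rangle}\le e^3.$$

*Proof.* Let $\varphi=\log\mathcal E_\pi$, $k=\lceil\sqrt\tau\rceil$ and $\sigma=s/(2k)$. On $[0,s/2]$ the derivative $\varphi'$ is nondecreasing and lies in $[0,2\tau/s]$. It therefore increases by at most $2\tau/(sk)$ on one of the $k$ consecutive intervals of length $\sigma$, say $[v,v+\sigma]$. Hence
$$\varphi(v+\sigma)-\varphi(v)-\sigma\varphi'(v)\le\tau/k^2\le1.$$

Let $\pi_z$ be the prior proportional to $\ell_{\sqrt v\theta}(z)\pi(d\theta)$, and let $m_z$ be its mean. Draw $z$ from the density $\{E_\pi\ell_{\sqrt v\theta}(z)\}^2/\mathcal E_\pi(v)$ relative to $P_0$. The average of $\pi_z\otimes\pi_z$ then has density $e^{v\langle\theta,\theta'\rangle}/\mathcal E_\pi(v)$ relative to $\pi\otimes\pi$. Consequently
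$$E|m_z|^2=\varphi'(v)\le2\tau/s,\qquad E\,\mathcal E_{\pi_z}(\sigma)=e^{\varphi(v+\sigma)-\varphi(v)}.$$

By Jensen's inequality, $\xi_z=\log\mathcal E_{\pi_z}(\sigma)-\sigma|m_z|^2$ is nonnegative and has mean at most one. Markov's inequality gives a $z$ with $\xi_z\le3$ and $|m_z|^2\le6\tau/s$.

Put $m=m_z$, and let $\pi'$ be proportional to $e^{\sigma\langle m,\theta-m\rangle}\pi_z(d\theta)$. Its normalizing constant is at least one, again by Jensen. The identity
$$\langle\theta,\theta'\rangle-|m|^2=\langle\theta-m,\theta'-m\rangle+\langle m,\theta-m\rangle+\langle m,\theta'-m\rangle$$
now bounds the required expectation by $e^{\xi_z}\le e^3$. □

That large energy implies testability at twice the amplitude is Theorem 2 of [Zheng and Wang]. Reverse hypercontractivity was used to strengthen Gaussian tests by [Nagda and Wein]. We prove a version that produces a norm and needs no compactness.

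**Lemma 9.** *Suppose $A$ is nonempty and $\mathcal E_\pi(s)\ge\eta$ for every prior on $A$. Then the test of Section 3 is a norm test of size $\alpha$. Its type II error at $\sqrt L\,\theta$ is at most $3/(\alpha\eta)$ for all $\theta\in A$ and $L\ge4s$.*

*Proof.* The hypothesis gives $\|\bar\ell\|_2^2\ge\eta$. For $\mu=\sqrt s\theta$ with $\theta\in A$, minimality of $\bar\ell$ gives
$$E_\mu\bar\ell=E_0[\bar\ell\,\ell_\mu]\ge\|\bar\ell\|_2^2.$$

Some sequence of finite mixtures converges to $\bar\ell$ almost everywhere. These mixtures are nonnegative and convex, so they converge everywhere to a nonnegative convex version of $\bar\ell$ [Rockafellar, Theorem 10.8]. Thus $S$ is convex. It has null mean one, so it is finite almost everywhere and, by convexity, everywhere.

It follows that $T$ is even, strictly convex and coercive, with null mean one. Its level sets are null, so there is a $c$ with $P_0(T>c)=\alpha$. Markov's inequality gives $c\le1/\alpha$. The set $\{T\le c\}$ is compact, convex, symmetric and of positive measure, so it is the unit ball of a norm.

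Let $g=\bar\ell(\mu+\cdot)^2/\|\bar\ell\|_2^2$. Then $S(2\mu+z)=U_{1/2}g(z)$. Reverse hypercontractivity with $p=1/2$ and $q=-1$ gives
$$E_{2\mu}[1/S]\le(E_0\sqrt g)^{-2}=\frac{\|\bar\ell\|_2^2}{(E_\mu\bar\ell)^2}\le\frac1\eta.$$
Acceptance implies $S\le3/\alpha$, an event of $P_{2\mu}$-probability at most $3/(\alpha\eta)$. This proves the claim for $L=4s$. Anderson's inequality extends it to larger $L$. □

### 6.4 Proof of Theorem 1 (Power Relative to the Oracle)

*Proof.* In each part, let $A$ be the set of alternatives in the statement and let $\pi$ be any prior on $A$. Let $C_1$ be a sufficiently large absolute constant.

(a) Lemma 7 applies with $a=\alpha$ and $\delta=1/4$. At $s=C_1\sqrt{D^*}$, inequality (4) gives $\mathcal E_\pi(s)\ge2/\alpha$. At $s=C_1D$, the assumption $\mathcal E_\pi(s)<2/\alpha$ and (5) would give
$$\frac14\le C\alpha^{1/8}\{1+\log(2/\alpha)\}^{1/2}C_1^{-1/2}.$$
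This is false for large $C_1$, uniformly in $\alpha$.

Thus $\mathcal E_\pi(s)\ge2/\alpha$ at $s=C_1\min\{D,\sqrt{D^*}\}$. By (3), $\mathcal E_\pi(2s)\ge4/\alpha^2$. Lemma 9, applied at $2s$, finishes the proof.

(b) Let $\tau=\log\{3/(\alpha\beta)\}$, so that $1\le\tau\le2t$. By Lemma 9, it suffices to prove $\mathcal E_\pi(s)\ge e^\tau$ at each of
$$s_1=C_1\delta^{-2}(D+\tau),\qquad s_2=C_1\delta^{-2}(\sqrt{D^*\tau}+\tau).$$
If this failed at $s_1$, then (5) with $a=1$ would give $\delta\le C\delta/\sqrt{C_1}$, a contradiction.

Suppose it fails at $s_2$. Lemma 8 supplies $\pi'$, $m$ and $\sigma$ with $|m|\le\delta$ and $\sigma\ge C_1\delta^{-2}\sqrt{D^*}/4$. The total variation distance between $P_m$ and $P_0$ is at most $|m|/2$. Therefore
$$P_{\theta-m}(R_\theta-m)-P_0(R_\theta-m)=P_\theta(R_\theta)-P_m(R_\theta)\ge\delta/2.$$
Translating all regions by the same vector preserves the dual dimension. Apply (4) at $\sigma$ to the law of $\theta-m$ under $\pi'$, with $a=1$ and energy at most $e^3$. This gives $\delta/2\le C\delta/\sqrt{C_1}$, again a contradiction. □

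### 6.5 Proof of Theorem 3 (Optimality)

*Proof.* By Cauchy–Schwarz, a level-$\alpha$ test $\phi$, randomized or not, satisfies
$$E_\pi E_{\sqrt s\theta}\,\phi\le\{\alpha\,\mathcal E_\pi(s)\}^{1/2}.\tag{6}$$

Let $d=D^*$ and $N=2^D$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and let $\pi$ be their empirical distribution. Separating equal and unequal indices gives
$$E\,\mathcal E_\pi(s)\le e^s/N+\cosh(s/d)^d\le e^s/N+e^{s^2/(2d)}.$$
At $s=\frac12\min\{D,\sqrt{dt}\}$ this is at most $1+e^{t/8}\le e^{t/2}$. Fix vectors whose energy obeys this bound. They have unit length, so $\mathcal E_\pi(t/2)\le e^{t/2}$ as well.

By (6), the average power at the points $\sqrt s\,v_i$ is at most $\alpha^{1/4}<1/2$ whenever
$$s\le s_0:=\tfrac12\max\big[\min\{D,\sqrt{dt}\},\,t\big].$$
For any $z$, the $N$ regions $\{\langle v_i,x\rangle>z\}$ have VC dimension at most $D$ and dual VC dimension at most $d$.

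For (a), take $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Each $zv_i$ is detected with power $1/2$, so $Lz^2>s_0$. Since $z^2\le2t$, the claim follows.

For (b), take $z=0$. We have $\Phi(3\delta)-1/2\ge\delta$ for $\delta\le1/4$, so each $3\delta v_i$ must be detected. Hence $9\delta^2L>s_0$, which gives the claim. □

### 6.6 Proof of Theorem 4 (Convex Combinations of Norms)

We use three further results.

- **The Gaussian correlation inequality** [Royen]. For closed symmetric convex sets, $P_0(K\cap K')\ge P_0(K)P_0(K')$.
- **Log-concavity** [Prékopa]. If $F,F'$ are Borel, a Borel set containing $(1-\kappa)F+\kappa F'$ has $P_0$-measure at least $P_0(F)^{1-\kappa}P_0(F')^\kappa$.
- **Stability of phase retrieval** [Candès and Li, Theorem 1.3 and Section 2.3]. There are absolute constants $c_0\ge1$ and $C_0$ such that, for $M\ge c_0d$, independent $a_j\sim N(0,I_d)$ have the following property with probability tending to one as $M\to\infty$:
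$$\|Y-xx^\top\|_F\le\frac{C_0}M\sum_{j=1}^M|a_j^\top(Y-xx^\top)a_j|\quad\text{for all }x\text{ and all }Y\succeq0.\tag{7}$$

*Proof of (a).* Let $K=\{f\in Q\}$ satisfy $P_0(K)-P_\theta(K)\ge\delta$. We replace $K$ by a threshold rule that retains half of this advantage.

Put $\varepsilon=\delta/(4M)$, and let $q_j$ be the lower $\varepsilon$-quantile of $f_j(Z)$. With vector inequalities read coordinatewise, define
$$F=K\cap\{f\ge q\},\qquad F'=\{f\le q\}.$$
A union bound gives $P_0(F)\ge P_0(K)-\delta/4>0$, so $q\in Q$. The correlation inequality gives $P_0(F')\ge\varepsilon^M$.

Let $c_j=\sup\{u\ge0:q+ue_j\in Q\}$. If $c_j=\infty$, then $e_j$ is a recession direction of the closed convex set $Q$. Membership in $Q$ then does not depend on coordinate $j$, and we omit that coordinate. For the remaining coordinates, convexity gives $q+c/M\in Q$. Also $q\le f(x)\le q+c$ for $x\in F$.

Let $\kappa=1/\lceil4M\log(1/\varepsilon)/\delta\rceil$. Round $f_j$ upward to the grid
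$$q_j+i\kappa c_j/M,\qquad i=0,\dots,M/\kappa,$$
using $+\infty$ above the last grid point. Call the result $\hat f$, and put $\hat K=\{\hat f\in Q\}\subset K$.

For $x\in F$ and $x'\in F'$, convexity of the $f_j$ gives
$$\hat f\big((1-\kappa)x+\kappa x'\big)\le(1-\kappa)f(x)+\kappa(q+c/M)\in Q.$$
Thus $\hat K\supset(1-\kappa)F+\kappa F'$. Log-concavity yields
$$P_0(\hat K)\ge P_0(F)\,\varepsilon^{\kappa M}\ge P_0(K)-\delta/2.$$

Hence $P_0(\hat K)-P_\theta(\hat K)\ge\delta/2$. The complement of $\hat K$ is a rule with at most $M(M/\kappa+1)\le(2M/\delta)^C$ thresholds. Theorem 1(b), applied to the class in Section 2.2, proves (a). □

*Proof of (b).* Take $d=\lfloor M/c_0\rfloor$ with $M$ large. Fix vectors satisfying (7) for which $\Omega=M^{-1}\sum_ja_ja_j^\top$ has operator norm at most $9$. The latter event also has probability tending to one, by the standard bound on the norm of a Gaussian matrix. Taking $Y=0$ in (7) shows that $\Omega$ is positive definite.

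The variance of $Z^\top\Omega Z$ is at most $162d$. By Chebyshev's inequality, this variable lies within $130\sqrt d$ of $\operatorname{tr}\Omega$ with probability at least $0.99$. For a unit vector $v$, define the compact set
$$K_v=\{x:x^\top\Omega x\le\operatorname{tr}\Omega+130\sqrt d,\ |\langle v,x\rangle|\le3\}.$$

Let $Q_v$ be the set of $y\in\mathbb R^M$ for which some $Y\in\operatorname{conv}\{xx^\top:x\in K_v\}$ satisfies $\max(y_j,0)^2\le a_j^\top Ya_j$ for all $j$. This set defines a monotone convex rule. The rule accepts on $K_v$, so its size is at most $0.02$.

Suppose that the rule accepts a point $x$ satisfying
$$x^\top\Omega x\ge\operatorname{tr}\Omega-130\sqrt d,\qquad|x|^2\ge d/2.\tag{8}$$
For the corresponding $Y$, every term $a_j^\top(Y-xx^\top)a_j$ is nonnegative. Their average is $\operatorname{tr}(\Omega Y)-x^\top\Omega x\le260\sqrt d$. Thus (7) gives $\|Y-xx^\top\|_F\le\Delta:=260C_0\sqrt d$.

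Put $u=x/|x|$. Since $Y\succeq0$ and $v^\top Yv\le9$,
$$|\langle v,x\rangle|\,|x|\le|v^\top Yu|+\Delta\le3(|x|^2+\Delta)^{1/2}+\Delta.$$
By (8), this implies $|\langle v,x\rangle|\le b$ for an absolute constant $b$.

Now let $\theta=(b+3)v$. By Anderson's inequality, each condition in (8) fails under $P_\theta$ with no greater probability than under $P_0$. For large $d$, these probabilities are at most $0.01$ each. Also $P_\theta(|\langle v,X\rangle|\le b)\le0.01$. The rule therefore has power at least $0.97$ at $\theta$.

The competing test must consequently detect $\sqrt L(b+3)v$ for every unit vector $v$. The uniform prior on $\{\pm d^{-1/2}\}^d$ has energy at most $e^{1/2}$ for $s\le\sqrt d$. By (6), $L(b+3)^2>\sqrt d$. □

### 6.7 Proof of Corollary 5 (Estimated Covariance)

*Proof.* For each positive definite $\Sigma_0$, let $\phi_{\Sigma_0}$ be the test of Theorem 1(b) with parameters $(\alpha/2,\beta/2,\delta/2)$. Consider the open set of $\Sigma$ for which $N(0,\Sigma)$ and $N(0,\Sigma_0)$ are at total variation distance less than $\min(\alpha,\beta,\delta)/4$. This distance is unchanged by a common shift. On this set, an advantage of $\delta$ under $\Sigma$ gives an advantage of at least $\delta/2$ under $\Sigma_0$. Hence $\phi_{\Sigma_0}$ has level $\alpha$ and the required power under $\Sigma$.

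Choose a locally finite continuous partition of unity $(w_i)$ subordinate to these open sets, with corresponding centers $\Sigma_i$. Define
$$\phi(x,\Sigma)=\sum_iw_i(\Sigma)\,\phi_{\Sigma_i}(x),$$
and set $\phi=0$ when the matrix argument is not positive definite. Boundaries of norm balls are null, so $\phi$ is continuous at $(x,\Sigma)$ for almost every $x$. By the continuous mapping theorem, $E\phi(\sqrt n\hat\psi,\hat\Sigma)$ converges to $\sum_iw_i(\Sigma)E_\mu\phi_{\Sigma_i}$. Both claims follow. □
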